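# SET-VALUED COMPLEMENTARITY PROBLEMS WITHOUT HAUSDORFF CONTINUITY: THE SHARP EXPONENT $\pi/\arccos\theta$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the complementarity problem for $A+B$ in $\mathbb R^n$, where $A$ is Lipschitz continuous and strongly monotone with constant $\alpha$, and $B$ has closed convex values. No continuity of $B$ is required. We assume only that $B$ has a $\mu$-Lipschitz selection, which is unknown to the algorithm. If $\theta=\mu/\alpha<1$, an iteration of fractional order finds an $\varepsilon$-solution with $O((R/\varepsilon)^{\pi/\arccos\theta})$ evaluations of $B$. Here $R$ bounds the selection at the starting point, and the constant depends only on $\theta$. In high dimension this order is optimal among all randomized algorithms, even for upper semicontinuous $B$. For $\theta=1$ and a bounded selection, the logarithm of the best dimension-free bound has order $\varepsilon^{-1/2}$, up to a factor $\log(1/\varepsilon)$. The proof also gives the optimal order of regret of deterministic online linear optimization against all Euclidean $\theta$-contractions in high dimension.

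**Keywords and phrases.** Complementarity problem, discontinuous set-valued mapping, Lipschitz selection, fractional iteration, oracle complexity, regret.

2020 Mathematics Subject Classification. 90C33, 47H04, 47H09, 68Q25.

**1. Introduction.** Noor [16], Chang and Huang [4], and Huang and Cho [11] solved complementarity problems in which a strongly monotone term is perturbed by a Lipschitz term. In [4, 11] the perturbation is set-valued. Its Lipschitz constant $\mu$ in the Hausdorff metric must be smaller than the monotonicity constant $\alpha$. Following Nadler [14], the algorithms choose each new value close to the preceding one, and they converge linearly. The recent complexity theory of Vlatakis-Gkaragkounis and Xiong [20] is likewise built on Hausdorff contractivity.

Existence needs much less. If the perturbation merely has a selection with Lipschitz constant $\mu<\alpha$, Banach's theorem gives a solution. This happens when a regular law is known only through irregular convex enclosures. The selection itself is then unavailable, and Nadler's rule cannot be applied. We ask whether the condition $\theta=\mu/\alpha<1$ still allows a solution to be computed at a cost independent of the dimension, and what that cost is.

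For $\theta=0$, the perceptron argument [17] gives order $\varepsilon^{-2}$. For $\theta>0$, one may replace Nadler's rule by a convex body chasing rule with competitive ratio $C$, such as that of Sellke [19]. The resulting estimate needs $C\theta<1$, whereas $C\ge\sqrt n$ by [8].

The question is also related to regret against deviation mappings. Daskalakis, Farina, and Zhang [7] treat finite-dimensional families of monotone operators, at a cost polynomial in the dimension of the family. Cai et al. [3] treat deviations that are proximal mappings. The swap regret bounds of [6, 18] allow arbitrary deviations, but use mixed strategies, while our feedback depends on the point actually chosen. We know of no earlier dimension-free bound for our problem with any $\theta>0$.

In this paper, we answer the question for closed convex values. For every $\theta<1$, the best dimension-free bound on the number of evaluations of the set-valued term has order
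$$\varepsilon^{-\pi/\arccos\theta}$$
(Theorems 4.2 and 5.3). The exponent is $2$, $3$, and $4$ for $\theta=0$, $1/2$, and $1/\sqrt2$. At $\theta=1$, with a bounded selection, a dimension-free bound survives but cannot be polynomial (Theorems 4.3 and 5.4). We also give a polynomial bound, which we do not claim to be sharp, when $\theta<1$ and the selection is replaced by a Hausdorff Lipschitz submapping (Theorem 4.4).

The upper bound uses the contraction property of Dirichlet forms [2], in the manner of the multipliers of Zames and Falb [22]. The order of the iteration is chosen by a sector condition like that of Matignon [13] for linear fractional systems. The lower bound uses the weighted trigonometric systems of Babenko [1] and Helson and Szegő [9], hidden by the resisting oracle and random rotation techniques of [15, 21].

**2. Preliminaries.** The Euclidean norm and inner product are written $\|\cdot\|$ and $(\cdot,\cdot)$. The nearest point mapping onto a closed convex set $K$ is $P_K$, and $H$ is the Hausdorff metric. All balls are closed and centered at $0$. For $0\le\theta<1$, put
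$$\sigma=\frac{\arccos\theta}{\pi}\in\Big(0,\frac12\Big],\qquad C_\theta=\sqrt{\frac{3(1+\theta)}{1-\theta}}. \tag{2.1}$$

Throughout, $A:\mathbb R^n_+\to\mathbb R^n$ is Lipschitz continuous and satisfies
$$(A(u)-A(u'),u-u')\ge\alpha\|u-u'\|^2$$
with $\alpha>0$. The mapping $B$ assigns a nonempty closed convex set $B(u)\subset\mathbb R^n$ to each $u\ge0$. Our problem is to find $u$ and $y\in B(u)$ with
$$u\ge0,\qquad A(u)+y\ge0,\qquad (u,A(u)+y)=0. \tag{2.2}$$

In [11], the two terms are $f(F(u))$ and $g(Q(G(u)))$. Under the hypotheses there, the first term is single-valued (compare Liu and Li [12]). Indeed, let $a,a'\in f(F(u))$. Continuity provides $a_s\in f(F(u+s(a-a')))$ with $a_s\to a'$ as $s\downarrow0$. Monotonicity gives $(a_s-a,a-a')\ge0$, so $a=a'$.

If the sets $g(Q(G(u)))$ are closed and convex, the problem of [11] is therefore (2.2). Otherwise we take $B(u)$ to be their closed convex hulls, and (2.2) is the convexified problem. Remark 5.5 shows that convexity cannot simply be dropped.

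If $G$ and $Q$ have selections with Lipschitz constants $\eta$ and $\nu$, and $g$ has Lipschitz constant $\xi$, then $B$ has a selection with constant $\mu=\xi\nu\eta$. Thus $\theta<1$ becomes the inequality $\xi\nu\eta<\alpha$ of [11].

For $w\in\mathbb R^n$, let $S(w)$ be the solution of
$$u\ge0,\qquad A(u)+w\ge0,\qquad(u,A(u)+w)=0.$$
It is the unique fixed point of $u\mapsto(u-\tau(A(u)+w))^+$, which is a contraction for small $\tau>0$. Hence $S(w)$ can be approximated at a linear rate without evaluating $B$. For $u=S(w)$ and $u'=S(w')$, we have $(A(u)+w-A(u')-w',u-u')\le0$, and so
$$\alpha\|S(w)-S(w')\|\le\|w-w'\|. \tag{2.3}$$

Problem (2.2) says that $u=S(y)$ for some $y\in B(u)$. Accordingly, we call $u\ge0$ an *$\varepsilon$-solution* if
$$\alpha\|u-S(y)\|\le\varepsilon\quad\text{for some }y\in B(u). \tag{2.4}$$

We measure cost by the number of evaluations of $B$. In our algorithms, an evaluation is one projection onto a set $B(u)$. In our lower bounds, an evaluation may reveal the whole set $B(u)$.

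**3. Algorithms.** The basic scheme chooses points $w_t$ and receives vectors $p_t$ in reply. The replies may depend on all points chosen so far.

**ALGORITHM 3.1.** Let $K\subset\mathbb R^n$ be closed and convex with $0\in K$. Let $0\le\theta<1$, $R>0$, and let $N$ be a positive integer. Put
$$r=1-\frac1N,\qquad h=\frac{R}{2N^{\sigma}}\sqrt{\frac{3}{1-\theta^2}},\qquad a_0=1,\qquad a_k=\frac{k-1+2\sigma}{k}\,a_{k-1}. \tag{3.1}$$
For $t=1,\dots,N$, choose
$$x_t=h\sum_{s=1}^{t-1}a_{t-s}r^{t-s}q_s,\qquad w_t=P_Kx_t, \tag{3.2}$$
receive $p_t$ with $\|p_t\|\le1$, and set
$$q_t=p_t-\max\{(p_t,d_t),0\}\,d_t. \tag{3.3}$$
Here $d_t=(x_t-w_t)/\|x_t-w_t\|$ if $x_t\notin K$, and $d_t=0$ otherwise.

The $a_k$ are the Taylor coefficients of $(1-\zeta)^{-2\sigma}$, so (3.2) is a discounted fractional sum of order $2\sigma$. For $\theta=0$ it is a discounted ordinary sum. Step (3.3) is a variant of the constraint reduction in [5].

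To apply the scheme to (2.2), we use the following test. It costs one evaluation of $B$.

**ALGORITHM 3.2** (test at $w$). Given $\varepsilon>0$, find $u\ge0$ with $\alpha\|u-S(w)\|\le\varepsilon/3$, and put $y=P_{B(u)}w$. If $\|y-w\|\le2\varepsilon/3$, stop the entire computation with output $(u,y)$. Otherwise return $p=(y-w)/\|y-w\|$.

By (2.3), any output satisfies (2.4).

**ALGORITHM 3.3.** Run Algorithm 3.1, obtaining $p_t$ from the test at $w_t$.

The last algorithm is intended for the case in which no single-valued selection is assumed.

**ALGORITHM 3.4.** Put $m_k=\frac\varepsilon3\big(1+\frac{1-\theta}{4}\big)^k$. A call of level $0$ at $w$ is the test at $w$. A call of level $k+1$ at $w$ first obtains $p$ from a call of level $k$ at $w$. It then obtains $p'$ from a call of level $k$ at $w+m_kp/2$, and returns $(p+p')/\|p+p'\|$.

**4. Existence and convergence.** A *$\mu$-Lipschitz selection* of $B$ is a mapping $b$ with $b(u)\in B(u)$ and $\|b(u)-b(u')\|\le\mu\|u-u'\|$. A *$\mu$-Lipschitz submapping* is a mapping $B_0$ with nonempty compact values $B_0(u)\subset B(u)$ and $H(B_0(u),B_0(u'))\le\mu\|u-u'\|$. The algorithms have no access to $b$ or $B_0$.

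Our main estimate holds for all contractions simultaneously.

**THEOREM 4.1.** *For any replies in Algorithm 3.1, and every $\theta$-Lipschitz mapping $\varphi:K\to K$ with $\|\varphi(0)\|\le R$,*
$$\sum_{t=1}^N(\varphi(w_t)-w_t,p_t)\le C_\theta R\,N^{1-\sigma}. \tag{4.1}$$

**PROOF.** *Step 1: removing the constraint.* Extend $\varphi$ to $\mathbb R^n$ as $\varphi\circ P_K$. This preserves the Lipschitz constant. From (3.3) and the characterization of $P_K$,
$$\|q_t\|\le1,\qquad(q_t,d_t)\le0,\qquad(\varphi(w_t)-w_t,d_t)\le0.$$
Hence
$$(\varphi(w_t)-w_t,p_t)\le(\varphi(w_t)-w_t,q_t)\le(\varphi(x_t)-x_t,q_t).$$

Set $q_t=0$ outside $\{1,\dots,N\}$. For all $t\in\mathbb Z$, define
$$X_t=h\sum_{s\le t}a_{t-s}r^{t-s}q_s,\qquad Y_t=\varphi(X_t)-\varphi(0).$$
Both sequences are square summable, and $X_t=x_t+hq_t$ for $1\le t\le N$. Put $\bar q=\sum_tq_t$. The left side of (4.1) is then at most
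$$(1+\theta)hN+R\|\bar q\|+\sum_t(Y_t-X_t,q_t). \tag{4.2}$$

*Step 2: a norm in which $\varphi$ contracts.* Write $\hat X(\omega)=\sum_tX_te^{it\omega}$, and similarly for the other sequences. In this proof, $\int$ denotes the mean over $0<\omega<2\pi$. Write
$$1-re^{i\omega}=D(\omega)e^{i\psi(\omega)},\qquad D\ge1-r,\qquad|\psi|<\frac\pi2,$$
and put $L=D^{2\sigma}$. Then
$$L(\omega)=(1+r^2)^\sigma\Big(1-\frac{2r}{1+r^2}\cos\omega\Big)^{\sigma}.$$
All nonconstant Taylor coefficients of $(1-\zeta)^\sigma$ are negative, and each power of $\cos\omega$ has nonnegative Fourier coefficients. Since $2r/(1+r^2)<1$, it follows that
$$L(\omega)=L(0)+\sum_{k\ge1}\ell_k|1-e^{ik\omega}|^2,\qquad L(0)>0,\quad\ell_k\ge0,\quad\sum_k\ell_k<\infty.$$
By Parseval's identity,
$$\int L\|\hat X\|^2=L(0)\sum_t\|X_t\|^2+\sum_{k\ge1}\ell_k\sum_t\|X_{t+k}-X_t\|^2.$$
The same identity holds for $Y$. Since $\|Y_t\|\le\theta\|X_t\|$ and $\|Y_s-Y_t\|\le\theta\|X_s-X_t\|$, comparison of the terms gives
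$$\int L\|\hat Y\|^2\le\theta^2\int L\|\hat X\|^2. \tag{4.3}$$

Now $\hat X=hL^{-1}e^{-2i\sigma\psi}\hat q$. The Cauchy–Schwarz inequality and (4.3) yield
$$\sum_t(Y_t,q_t)\le\Big(\int L\|\hat Y\|^2\Big)^{1/2}\Big(\int\frac{\|\hat q\|^2}{L}\Big)^{1/2}\le\theta h\int\frac{\|\hat q\|^2}{L}.$$
Also $\sum_t(X_t,q_t)=h\int L^{-1}\cos(2\sigma\psi)\|\hat q\|^2$. Therefore
$$\sum_t(Y_t-X_t,q_t)\le-h\int\frac{\cos(2\sigma\psi)-\theta}{L}\,\|\hat q\|^2. \tag{4.4}$$

*Step 3: the sector estimate.* The function $c\mapsto\cos(2\sigma\arccos c)$ is concave on $[0,1]$. Indeed, its derivative at $c=\cos s$ is $2\sigma\sin(2\sigma s)/\sin s$. This is nondecreasing for $0<s\le\pi/2$, because $2\sigma\cot(2\sigma s)\ge\cot s$. The values of the function at $0$ and $1$ are $\theta$ and $1$. Consequently,
$$\cos(2\sigma\psi)-\theta\ge(1-\theta)\cos\psi\ge(1-\theta)\frac{1-r}{D}.$$
Since $D\ge1-r=1/N$ and $2\sigma\le1$, we obtain
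$$\frac{\cos(2\sigma\psi)-\theta}{L}\ge\frac{(1-\theta)N^{2\sigma-2}}{D^2}. \tag{4.5}$$

*Step 4: controlling $\bar q$.* Put $Z_t=\sum_{s\le t}r^{t-s}q_s$. Then $Z_{N+k}=r^kZ_N$ for $k\ge0$, and so
$$\int\frac{\|\hat q\|^2}{D^2}=\sum_{t=1}^{N-1}\|Z_t\|^2+\frac{\|Z_N\|^2}{1-r^2},\qquad\bar q=(1-r)\sum_{t=1}^{N-1}Z_t+Z_N.$$
By the Cauchy–Schwarz inequality,
$$\|\bar q\|^2\le\big((N-1)(1-r)^2+1-r^2\big)\int\frac{\|\hat q\|^2}{D^2}\le\frac3N\int\frac{\|\hat q\|^2}{D^2}. \tag{4.6}$$
By (4.4)–(4.6), expression (4.2) is at most
$$(1+\theta)hN+R\|\bar q\|-\frac{h(1-\theta)}{3}N^{2\sigma-1}\|\bar q\|^2\le(1+\theta)hN+\frac{3R^2N^{1-2\sigma}}{4h(1-\theta)}.$$
With $h$ as in (3.1), each term on the right equals $\frac12C_\theta RN^{1-\sigma}$. This proves (4.1). $\square$

In online linear optimization, the left side of (4.1) is the regret against the deviation $\varphi$. We now apply the estimate to (2.2).

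**THEOREM 4.2.** *Suppose that $B$ has a $\mu$-Lipschitz selection $b$, with $\theta=\mu/\alpha<1$ and $\|b(S(0))\|\le R$. Then (2.2) has a solution. Let $K$ be the ball of radius $R/(1-\theta)$, and let*
$$N=\Big\lceil\big(3C_\theta R/\varepsilon\big)^{\pi/\arccos\theta}\Big\rceil. \tag{4.7}$$
*Algorithm 3.3 outputs an $\varepsilon$-solution after at most $N$ evaluations of $B$. As $\varepsilon\to0$, the outputs remain bounded. If $B$ has closed graph, all their cluster points solve (2.2).*

**PROOF.** By (2.3), $\varphi=b\circ S$ is $\theta$-Lipschitz, and it maps $K$ into $K$. If $y$ is its fixed point, then $(S(y),y)$ solves (2.2).

Suppose that the test at $w$ returns a vector $p$. Since $B(u)$ is convex and contains $b(u)$,
$$(b(u)-w,p)\ge\|y-w\|>2\varepsilon/3.$$
Also $\|b(u)-\varphi(w)\|\le\mu\varepsilon/(3\alpha)\le\varepsilon/3$. Hence
$$(\varphi(w)-w,p)>\varepsilon/3. \tag{4.8}$$
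If none of the $N$ tests stopped, Theorem 4.1 would give $\varepsilon/3<C_\theta RN^{-\sigma}$, contrary to (4.7).

The outputs are bounded because $w_t\in K$. If $B$ has closed graph, a cluster point $(u,y)$ satisfies $y\in B(u)$, and (2.4) gives $u=S(y)$. $\square$

The same algorithm reaches the boundary case $\mu=\alpha$.

**THEOREM 4.3.** *Suppose that $B$ has an $\alpha$-Lipschitz selection $b$ with $\|b(u)\|\le\rho$ for all $u\ge0$. Then (2.2) has a solution. For $0<\varepsilon\le\rho$, Algorithm 3.3, with the parameters in the proof, finds an $\varepsilon$-solution with at most*
$$\Big\lceil\exp\Big(\pi\sqrt{3\rho/\varepsilon}\,\log\big(36(\rho/\varepsilon)^{3/2}\big)\Big)\Big\rceil \tag{4.9}$$
*evaluations of $B$.*

**PROOF.** Let $K$ be the ball of radius $\rho$. Brouwer's theorem, applied to $\varphi=b\circ S$ on $K$, gives a solution. Take
$$R=\rho,\qquad\theta=1-\frac{\varepsilon}{6\rho},\qquad N=\big\lceil(6C_\theta\rho/\varepsilon)^{1/\sigma}\big\rceil.$$
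Inequality (4.8) remains valid, and it implies $(\theta\varphi(w)-w,p)>\varepsilon/6$. Theorem 4.1, applied to $\theta\varphi$, shows that one of the $N$ tests stops. Finally, $C_\theta\le6\sqrt{\rho/\varepsilon}$ and $\arccos\theta\ge\sqrt{2(1-\theta)}$, which give (4.9). $\square$

The next hypothesis covers both a Lipschitz selection and the Hausdorff Lipschitz hypothesis of [11].

**THEOREM 4.4.** *Suppose that $B$ has a $\mu$-Lipschitz submapping $B_0$, with $\theta=\mu/\alpha<1$ and $\operatorname{dist}(0,B_0(S(0)))\le R$. Then (2.2) has a solution. Let $0<\varepsilon\le R$, and let $k$ be the least integer with $m_k>R$. The call of level $k$ at $0$ in Algorithm 3.4 outputs an $\varepsilon$-solution after at most $2(3R/\varepsilon)^{4/(1-\theta)}$ evaluations of $B$.*

**PROOF.** The mapping $T=B_0\circ S$ is a $\theta$-contraction in the Hausdorff metric. It has a fixed point by Nadler's theorem [14], and this gives a solution.

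We claim that a call of level $j$ at $w$ either stops the computation or returns a unit vector $p$ with
$$(y-w,p)\ge m_j\quad\text{for all }y\in T(w). \tag{4.10}$$
For $j=0$, this follows as (4.8) did, since each $y\in T(w)$ lies within $\varepsilon/3$ of $B_0(u)\subset B(u)$.

For the inductive step, put $m=m_j$, $w'=w+mp/2$, and $c=(p,p')$. Each $y\in T(w)$ lies within $\theta m/2$ of $T(w')$, so
$$(y-w,p')\ge m+m(c-\theta)/2.$$
We have $\|p+p'\|=\sqrt{2+2c}\le(3+c)/2\le2$. Adding (4.10) therefore gives
$$(y-w,p+p')\ge m\,\frac{3+c}{2}+m\,\frac{1-\theta}{2}\ge m_{j+1}\|p+p'\|.$$
The middle expression is positive, so $p+p'\ne0$. This proves the claim.

At $w=0$ and $j=k$, (4.10) contradicts $m_k>R$. Hence the computation stops within $2^k$ tests. The stated bound follows from $m_{k-1}\le R$ and $1+s\ge2^s$ for $0\le s\le1$. $\square$

**5. Optimality.** We construct unit vectors that share a substantial common direction, although a contraction can cancel everything that their past predicts about their future.

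**LEMMA 5.1.** *Let $0\le\theta<1$ and $N\ge1$. There are unit vectors $e_1,\dots,e_N,z\in\mathbb R^N$ and a matrix $U$ with $\|U\|\le\theta$ such that $e_1,\dots,e_t$ span the first $t$ coordinate directions for each $t$, and*
$$((U-I)e_s,e_t)=0\quad(s<t),\qquad(z,e_t)\ge\tfrac12N^{-\sigma}\quad(1\le t\le N). \tag{5.1}$$

**PROOF.** Put $\delta=\frac12-\sigma\in[0,\frac12)$, so that $\theta=\sin\pi\delta$. Let $\kappa$ be the probability density on $(0,2\pi)$ proportional to $(2\sin(\omega/2))^{-2\delta}$. Regard the complex space $L^2(\kappa)$ as a real Hilbert space. Let $e_t=e^{it\omega}$, and let $E$ be the real span of $e_1,\dots,e_N$. The Gram–Schmidt process identifies $E$ with $\mathbb R^N$ in the required way.

Put $c=\cos\pi\delta$ and $m(\omega)=ce^{i\delta(\omega-\pi)}$. Since $\cos(\delta(\omega-\pi))\ge c$,
$$|1-m(\omega)|^2\le1-c^2=\theta^2.$$
Let $U$ be multiplication by $1-m$, followed by orthogonal projection onto $E$. Then $\|U\|\le\theta$.

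Because $1-e^{-i\omega}=2\sin(\omega/2)e^{-i(\omega-\pi)/2}$, the function $m\kappa$ is a positive multiple of $(1-e^{-i\omega})^{-2\delta}$. By dominated convergence, the latter is the $L^1$ limit of $(1-\lambda e^{-i\omega})^{-2\delta}$ as $\lambda\uparrow1$. It therefore has only nonpositive frequencies. For $s<t$,
$$((I-U)e_s,e_t)=\operatorname{Re}\int_0^{2\pi}m(\omega)\kappa(\omega)e^{i(s-t)\omega}\,d\omega=0.$$

Next, $(e_s,e_t)=\gamma_{|s-t|}$, where $\gamma_k=\int_0^{2\pi}\kappa(\omega)\cos k\omega\,d\omega$. These are the correlations of fractionally differenced noise [10]. Integrating the derivative of $(\sin(\omega/2))^{1-2\delta}\cos((k-\frac12)\omega)$ over $(0,2\pi)$ gives
$$(k-\delta)\gamma_k=(k-1+\delta)\gamma_{k-1}.$$
Thus $1=\gamma_0\ge\gamma_1\ge\dots\ge0$. By induction on $N$,
$$\Gamma:=1+2\sum_{k=1}^{N-1}\gamma_k=\prod_{k=1}^{N-1}\frac{k+\delta}{k-\delta}\ge\exp\Big(2\delta\sum_{k=1}^{N-1}\frac1k\Big)\ge N^{2\delta}.$$

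Put $\bar e=\sum_se_s$. Since $\gamma_k$ is nonnegative and nonincreasing, $\Gamma/2\le(\bar e,e_t)\le\Gamma$ for each $t$. Hence $\|\bar e\|^2\le N\Gamma$. For $z=\bar e/\|\bar e\|$, we get
$$(z,e_t)\ge\tfrac12\sqrt{\Gamma/N}\ge\tfrac12N^{-\sigma}.\qquad\square$$

Let $J$ be an $n\times N$ matrix with orthonormal columns $v_1,\dots,v_N$. Put
$$\varphi_J(x)=J(Rz+UJ^{\mathsf T}x),\qquad\Delta=\tfrac12RN^{-\sigma}.$$
Then $\varphi_J$ is $\theta$-Lipschitz, $\|\varphi_J(0)\|=R$, and $Je_t$ depends only on $v_1,\dots,v_t$. By (5.1) and $\|U-I\|\le2$,
$$(\varphi_J(x)-x,Je_t)\ge\Delta-2\Big(\sum_{i=t}^N(x,v_i)^2\Big)^{1/2}. \tag{5.2}$$

**THEOREM 5.2.** *Let $0\le\theta<1$ and $n\ge2N$, and let $K$ be a ball of radius at least $R/(1-\theta)$. For every deterministic rule choosing $w_t\in K$ from $p_1,\dots,p_{t-1}$, there are unit replies $p_t$ and an affine $\theta$-Lipschitz mapping $\varphi:K\to K$ with $\|\varphi(0)\|=R$ such that*
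$$\sum_{t=1}^N(\varphi(w_t)-w_t,p_t)\ge\tfrac12RN^{1-\sigma}.$$

**PROOF.** After $w_t$ is chosen, take a unit vector $v_t$ orthogonal to $w_1,\dots,w_t,v_1,\dots,v_{t-1}$, and reply $p_t=Je_t$. In the end, $(w_t,v_i)=0$ for all $i\ge t$. The mapping $\varphi_J$ preserves $K$, and (5.2) gives the result. $\square$

For the complementarity problem, the lower bound extends to randomized algorithms and upper semicontinuous mappings.

**THEOREM 5.3.** *Let $\alpha,R>0$, $0\le\theta<1$, and $0<\varepsilon<\frac18RN^{-\sigma}$. There is $n_0$, bounded by a polynomial in $N$ and $1/(1-\theta)$, with the following property. Let $n\ge n_0$, and put*
$$\rho=\frac{2R}{1-\theta},\qquad\mathbf 1=(1,\dots,1),\qquad A(u)=\alpha u-\rho\mathbf 1.$$
*For every randomized algorithm using at most $N-1$ evaluations, there is a mapping $B$ such that:*

*(1) $B$ is upper semicontinuous, with compact convex values in the ball of radius $\rho$;*

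*(2) $B$ has a $\theta\alpha$-Lipschitz selection $b$ with $\|b(S(0))\|=R$;*

*(3) the algorithm outputs an $\varepsilon$-solution with probability less than $1/2$.*

*Consequently, under the hypotheses of Theorem 4.2, any dimension-free bound on the number of evaluations is at least*
$$(R/8\varepsilon)^{\pi/\arccos\theta}-1.$$

**PROOF.** *The instances.* Let $K$ be the ball of radius $\rho$, and put $\varphi=\varphi_J\circ P_K$. Then $\|\varphi(x)\|\le R+\theta\rho=\rho-R$. Let
$$s_i(x)=(\varphi(x)-x,Je_i),$$
and let $c_i(x)$ be the largest integer multiple of $\Delta/4$ strictly below $s_i(x)$. If $\|x\|\ge\rho$, put $j(x)=0$. Otherwise let $j(x)$ be the least $i$ with $s_i(x)\ge\Delta/2$, or $N$ if there is none. Define
$$T(x)=\{y:\ \|y\|\le\rho-R,\ \ (y-x,Je_i)\ge c_i(x)\text{ for }1\le i\le j(x)\}. \tag{5.3}$$

This set is compact and convex, and it contains $\varphi(x)$. For $x'$ near $x$, we have $j(x')\ge j(x)$ and $c_i(x')\ge c_i(x)$. Hence $T$ has closed graph. Being bounded, it is upper semicontinuous.

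Associate with $u\ge0$ the point $x=\rho\mathbf 1-\alpha u$, and put $B(u)=T(x)$ and $b(u)=\varphi(x)$. Since $S(y)=\alpha^{-1}(\rho\mathbf 1-y)^+$, properties (1) and (2) hold. For $y\in B(u)$, we have $\rho\mathbf 1-y\ge0$, so $\alpha\|u-S(y)\|=\|x-y\|$. Thus $u$ is an $\varepsilon$-solution exactly when $\operatorname{dist}(x,T(x))\le\varepsilon$.

*Good points.* Choose $J$ uniformly at random, and fix the random choices of the algorithm. We may assume that it evaluates at $x_1,\dots,x_{N-1}$ and outputs $x_N$. Call $x_t$ *good* if $\|x_t\|\ge\rho$ or
$$|(x_t,v_i)|\le\frac{\Delta}{4\sqrt N}\quad\text{for all }i\ge t.$$
If $\|x_t\|\ge\rho$, then $j(x_t)=0$ and $\operatorname{dist}(x_t,T(x_t))\ge R$. For any other good point, (5.2) gives $s_t(x_t)\ge\Delta/2$. Then $j=j(x_t)\le t$ and $c_j(x_t)\ge\Delta/4$. In both cases,
$$j(x_t)\le t,\qquad\operatorname{dist}(x_t,T(x_t))\ge\Delta/4>\varepsilon. \tag{5.4}$$

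*The probability of a bad point.* The reply at a good point $x_t$ is determined by $x_t$, by $v_1,\dots,v_t$, and by the symbol $(j,c_1,\dots,c_j)$ at $x_t$. Since $|s_i|\le2\rho$ on $K$, there are at most
$$M=(N+1)(16\rho/\Delta+3)^N$$
symbols.

Fix $t$ and a word of $t-1$ symbols whose $s$th symbol has $j\le s$. Run the algorithm on the replies described by this word, and let $x$ be its $t$th point. Put $x=0$ if the run is undefined. Then $x$ is a function of $v_1,\dots,v_{t-1}$ alone.

Given these vectors, each $v_i$ with $i\ge t$ is uniform on the unit sphere of a space of dimension greater than $n-N$. For $v$ uniform on the unit sphere of $\mathbb R^k$, and $\|a\|\le1$, the standard spherical cap estimate is
$$\Pr(|(a,v)|>\tau)\le2e^{-k\tau^2/2}.$$
The first bad point of the actual run, if there is one, equals $x$ for some $t$ and some word. A union bound shows that a bad point occurs with probability at most
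$$2N^2M^N\exp\Big(-\frac{(n-N)\Delta^2}{32N\rho^2}\Big).$$
Since $\rho/\Delta=4N^\sigma/(1-\theta)$, this is below $1/2$ once $n$ exceeds a polynomial in $N$ and $1/(1-\theta)$.

By (5.4), the algorithm fails whenever all its points are good. Averaging over its random choices, we find a fixed $J$ for which (3) holds. $\square$

**THEOREM 5.4.** *Let $0<\varepsilon\le\rho/44$. Under the hypotheses of Theorem 4.3, any dimension-free bound on the number of evaluations is at least*
$$\exp\big(0.3\sqrt{\rho/\varepsilon}\big)-1.$$
*This holds even for randomized algorithms with success probability $1/2$ and for upper semicontinuous $B$.*

**PROOF.** Apply Theorem 5.3 with $R=8e\varepsilon$ and $1-\theta=16e\varepsilon/\rho$. Its instances satisfy the hypotheses of Theorem 4.3, and its bound is $e^{1/\sigma}-1$. Since $\arccos\theta\le\frac\pi2\sqrt{1-\theta}$ on $[0,1]$,
$$1/\sigma\ge\sqrt{\rho/(4e\varepsilon)}\ge0.3\sqrt{\rho/\varepsilon}.\qquad\square$$

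**REMARK 5.5.** For arbitrary compact values, there is no dimension-free bound even when $\theta=0$. Take $A(u)=\alpha u-R\mathbf 1$, $x=R\mathbf 1-\alpha u$, and
$$B(u)=\{z\}\cup\{y:\ \|y\|\le R,\ \|y-x\|\ge R/2\},$$
where $z$ is uniform on the sphere of radius $R$. The constant $z$ is a selection. Unless $\|x-z\|<R/2$, the reply does not depend on $z$, and $u$ is not an $R/4$-solution. For each fixed $x$, the event $\|x-z\|<R/2$ has probability exponentially small in $n$. Hence exponentially many evaluations are needed.

**REMARK 5.6.** Two gaps remain. The exponents in Theorems 4.3 and 5.4 differ by a factor of order $\log(\rho/\varepsilon)$. For Lipschitz submappings, we have shown only that the optimal exponent lies between $\pi/\arccos\theta$ and $4/(1-\theta)$.
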